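\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{main}{Main Theorem}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Tomaszewski-type inequalities in\\normed spaces are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $v_1, \dots, v_n$ be vectors in a normed space with $\sum \norm{v_j}^2 \le 1$,
and let $S = \sum \pm v_j$ have random signs.
For real numbers, Keller and Klein proved Tomaszewski's conjecture that $\Pr[\abs{S} > 1] \le \frac12$.
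We show that there is no general method for settling inequalities of this kind for vectors.
There are a dimension~$d$ and rational numbers $\rho$ and~$p$ such that no algorithm can decide,
given a rational polyhedral norm on~$\R^d$, whether $\Pr[\norm{S} \ge \rho] \le p$ holds for all such sums.
In contrast, for every rational polyhedral norm the best constant can be computed to any desired accuracy.
For real numbers, we show that polynomial inequalities between probabilities of intervals are undecidable.
\end{abstract}

\section{Introduction}

Take real numbers $v_1, \dots, v_n$ with $\sum v_j^2 \le 1$, and form all the sums $\pm v_1 \pm \dots \pm v_n$.
Tomaszewski asked whether half or more of them must lie in $[-1,1]$ (see Guy~\cite{Guy}).

The answer was approached through a sequence of constants.
These include $\frac38$ by Holzman and Kleitman~\cite{HK} and $\frac{13}{32}$ by Boppana and Holzman~\cite{BH}.
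Boppana, Hendriks, and van Zuijlen~\cite{BHZ} reached $0.427685$ with the Gaussian bound of Bentkus and Dzindzalieta~\cite{BD},
and Dvo\v{r}\'ak, van Hintum, and Tiba~\cite{DHT} reached~$0.46$.
Hendriks and van Zuijlen~\cite{HZ} obtained $\frac12$ for $n \le 9$.
De, Diakonikolas, and Servedio~\cite{DDS} gave an algorithm that finds the best constant to any accuracy.
The exact value~$\frac12$ was finally established by Keller and Klein~\cite{KK}, through a long analysis of cases.
They went on to ask for the best bound at every threshold.
For versions with vectors in place of numbers, see Dvo\v{r}\'ak and Klein~\cite{DK}.

This history raises a question of method.
Small values of~$n$ can be checked mechanically, and the sum of many small terms is nearly Gaussian.
Can these two facts, or anything else, be turned into a procedure that settles every such inequality?
In this paper we will show that for sums of vectors the answer is no.

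From now on, $a_1, a_2, \dots$ are independent and uniform on $\{-1,+1\}$.
A \emph{rational polyhedral norm} on~$\R^d$ is a norm of the form $\max_i \abs{f_i(v)}$,
given by a finite list of linear forms~$f_i$ with rational coefficients.
For a norm and a number $\rho > 0$, define
\[
  M(\rho) = \sup \Bigl\{ \Pr\Bigl[ \, \norm[\Big]{\sum_{j=1}^n a_j v_j} \ge \rho \Bigr] \;:\;
     n \ge 1, \ \sum_{j=1}^n \norm{v_j}^2 \le 1 \Bigr\}.
\]
The theorem of Keller and Klein says that on the real line, $M(\rho) \le \frac12$ for every $\rho > 1$.

\begin{main}
There are a positive integer~$d$ and rational numbers $\rho > 1$ and $0 < p < 1$ with the following property.
No algorithm can decide, given a rational polyhedral norm on~$\R^d$, whether $M(\rho) \le p$.
\end{main}

Only the exact constant is out of reach.
Improvements of the kind made in~\cite{BHZ} can always be continued.

\begin{theorem} \label{thm:approx}
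There is an algorithm that, given a rational polyhedral norm and positive rational numbers $\rho$ and~$\epsilon$,
computes $M(\rho)$ with an error of at most~$\epsilon$.
\end{theorem}

\begin{corollary} \label{cor}
Let $d$, $\rho$, and $p$ be as in the Main Theorem, and consider rational polyhedral norms on~$\R^d$.
\begin{enumerate}
\item[(a)] The number of vectors in the smallest counterexample to $M(\rho) \le p$
is not bounded by any computable function of the norm.
\item[(b)] If ZFC set theory is consistent, then there is a norm for which $M(\rho) \le p$ is true but has no proof in ZFC,
although $M(\rho) \le p + \epsilon$ has a proof for each rational $\epsilon > 0$.
\end{enumerate}
\end{corollary}

The Main Theorem is an analogue of the theorem of Hatami and Norine~\cite{HN}
that linear inequalities between graph densities are undecidable.
We borrow their plan, which is to start from a true inequality whose extremal cases are indexed by integers,
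and then to encode Hilbert's tenth problem in those cases.
For us the true inequality is Tomaszewski's own, and the integers are the numbers of equal terms in a sum.

Our dimension~$d$ is large, and our~$p$ is close to~$1$.
We do not settle the decidability of $M(\rho) \le p$ on the real line or in Euclidean space.
On the real line we have the following simpler result, in which products of probabilities are allowed.

\begin{theorem} \label{thm:real}
There are intervals $I_1, \dots, I_k$ of the real line, some of them single points, with the following property.
No algorithm can decide, given a polynomial~$\Pi$ with integer coefficients, whether
\[
  \Pi\bigl( \Pr[S \in I_1], \dots, \Pr[S \in I_k] \bigr) \ge 0
\]
holds for every sum $S = \sum a_j v_j$ of real numbers with $\sum v_j^2 \le 1$.
\end{theorem}

\section{Proof of undecidability}

This section proves the Main Theorem.
From a Diophantine equation we will build a norm for which $M(\rho) > p$ exactly when the equation has a solution.

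\subsection{Tools}

Our starting point is the solution of Tomaszewski's problem.

\begin{theorem}[Keller and Klein~\cite{KK}] \label{thm:KK}
If $v_1, \dots, v_n$ are real numbers with $\sum v_j^2 \le 1$, then $\Pr[\abs{\sum a_j v_j} \le 1] \ge \frac12$.
\end{theorem}

The next lemma is the source of our integers.
Its first step is an observation of Dzindzalieta (see \cite[Section~1.2]{KK}).

\begin{lemma} \label{lemma:equal}
Let $Y = \sum a_j w_j$ with real~$w_j$, and let $\delta$ and $L$ be positive numbers such that
\[
  \Pr[\abs{Y} \ge L] > 2 \Pr[\abs{Y} < \delta].
\]
Then $\sum w_j^2 \ge \delta L$.
If equality holds and $\delta \le L$, then every nonzero~$w_j$ equals $\pm\delta$, and there are $L/\delta$ of them.
\end{lemma}

\begin{proof}
We first show that for every real signed sum~$Y$ and all positive $\delta$ and~$L$,
\begin{equation} \label{eq:reciprocal}
  \Var Y < \delta L \quad\text{implies}\quad \Pr[\abs{Y} \ge L] \le \Pr[\abs{Y} < \delta].
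\end{equation}
Add to $Y$ a new term $\pm(L - \delta)/2$.
The new sum has standard deviation less than $(L+\delta)/2$.
Its absolute value is at least $(L + \delta)/2$ with probability
$\frac12 \Pr[\abs{Y} \ge \delta] + \frac12 \Pr[\abs{Y} \ge L]$.
By Theorem~\ref{thm:KK}, this probability is at most~$\frac12$.
That proves~\eqref{eq:reciprocal}, and hence the first assertion.

Now assume that $\sum w_j^2 = \delta L$ and $\delta \le L$.
We may take every $w_j$ to be positive.
Suppose that one of them, say~$w_1$, is less than~$\delta$.
Let $Y' = Y - t a_1$, where $0 < t < w_1$.
Then $\Var Y' < \delta L - t^2 \le (\delta + t)(L - t)$, so \eqref{eq:reciprocal} gives
\[
  \Pr[\abs{Y} \ge L] \le \Pr[\abs{Y'} \ge L - t] \le \Pr[\abs{Y'} < \delta + t].
\]
If $t$ is small enough, the last event implies that $\abs{Y} < \delta$ or $Y = \delta a_1$.
When $Y = \delta a_1$, reversing $a_1$ makes $\abs{Y}$ equal to $\abs{\delta - 2w_1}$, which is less than~$\delta$.
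So the last probability is at most $2\Pr[\abs{Y} < \delta]$, a contradiction.

Thus every $w_j$ is at least~$\delta$.
Since $\abs{Y}$ can reach~$L$, we have $\delta L = \sum w_j^2 \ge \delta \sum w_j \ge \delta L$.
Therefore every $w_j$ equals~$\delta$.
\end{proof}

We will twice use a standard consequence of the fourth-moment method.

\begin{lemma} \label{lemma:quadratic}
Let $q$ be a polynomial of degree at most~$2$ in the signs~$a_j$.
If $\Pr[q < b] < 1/1296$, then $\sqrt{\Var q} \le 36 \, (\E q - b)$.
\end{lemma}

\begin{proof}
Let $U = \E q - q$ and $u = \sqrt{\Var q}$. We may assume that $u > 0$.
Bonami's inequality \cite[Chapter~9]{OD} gives $\E U^4 \le 81 u^4$, so $\E \abs{U} \ge u/9$ by H\"older's inequality.
Hence
\[
  \frac{u}{18} \le \E \max(U, 0) \le \frac{u}{36} + u \sqrt{\Pr[U \ge u/36]} \, .
\]
So the event $U \ge u/36$ has probability at least $1/1296$, and it meets the event $q \ge b$.
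\end{proof}

We also need Kahane's inequality \cite[Chapter~2]{Kahane}.
For a randomly signed sum~$R$ in any normed space and for $t > 0$,
\begin{equation} \label{eq:kahane}
  \Pr[\norm{R} > 2t] \le 4 \Pr[\norm{R} > t]^2 .
\end{equation}

The last tool is the negative solution of Hilbert's tenth problem.

\begin{theorem}[Davis, Putnam, Robinson, and Matiyasevich; see~\cite{Mat}] \label{thm:H10}
There are positive integers $r$ and $D$ such that no algorithm can decide whether a given integer polynomial
in $r$ variables, of degree at most~$D$, has a zero in nonnegative integers.
\end{theorem}

Fix such $r$ and~$D$.
Let $I = \{0, 1, \dots, D\}^r$, and let $e_1, \dots, e_r \in I$ be the unit vectors.
In the polynomial, replace the $i$th variable by $(n_i - 1)/2$.
Then divide by $(n_1 \cdots n_r)^D$ and by a large integer.
We see that it is undecidable whether an equation
\begin{equation} \label{eq:dioph}
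  \sum_{\alpha \in I} c_\alpha \, n_1^{-\alpha_1} \cdots n_r^{-\alpha_r} = 0
\end{equation}
has a solution in odd positive integers, where the $c_\alpha$ are given rational numbers in $[-1,1]$.

\subsection{The norm}

The construction uses a large integer~$m$ and a small rational number $\eta > 0$.
We will choose $m$ first and $\eta$ afterward, and neither will depend on the~$c_\alpha$.
Put
\[
  \kappa = \eta^2, \qquad \beta = \eta^5, \qquad \rho_0 = (1 - \eta) m .
\]
Constants in $O(\cdot)$ depend only on $r$, $D$, and~$m$.
The symbol $o(1)$ denotes a quantity that tends to~$0$ with~$\eta$,
uniformly in the~$c_\alpha$ and in the signed sum under discussion.

A vector of our space is a triple $v = (x, y, z)$.
Here $x \in \R^m$ and $z \in \R^I$, and $y$ has a coordinate $y_{i,\alpha}$ for each $i \le r$ and each $\alpha \in I$ with $\alpha_i \ge 1$.
Abbreviate $y_{i,e_i}$ to~$y_i$.
Let $s$ be the number of coordinates of $(y,z)$, so that the dimension is $d = m + s$.
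Define
\[
  \norm{y}_* = \sum_{i=1}^r \max_\alpha \abs{y_{i,\alpha}},
  \qquad
  \ell(z) = \frac{\beta}{m} \sum_{i=1}^r z_{e_i} .
\]
Consider the following system of conditions on $(y,z)$, imposed for all indices for which they make sense:
\begin{gather}
  z_0 = \beta \bigl(2 - \ell(z)\bigr), \qquad 0 \le z_\alpha \le z_0, \qquad \sum_\alpha c_\alpha z_\alpha = 0, \label{eq:S1} \\
  z_{e_i} \le \abs{y_i} \le z_0, \label{eq:S2} \\
  2 z_{e_i} \pm z_\alpha \le \abs{2 y_i \pm y_{i,\alpha}} \le 2 z_0 \pm z_{\alpha - e_i} . \label{eq:S3}
\end{gather}
In \eqref{eq:S3} we take either all three upper signs or all three lower signs.

Write this system as a list of inequalities $g(y,z) \ge 0$, where each $g$ is the maximum of one or two affine functions.
(An equation, or an upper bound on an absolute value, becomes two affine inequalities.)
Call these functions the \emph{tests of the first kind}.
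The \emph{tests of the second kind} are the functions $z_\alpha$ and $-z_\alpha$.
All tests are convex and have rational coefficients of size~$O(1)$.
Their number depends only on $r$ and~$D$.

An \emph{address} is an element $a$ of $\{-1, +1\}^m$.
Let $\one$ be the address $(1, \dots, 1)$.
To each test of the first kind, assign twelve addresses that begin with $(1,1)$.
To each test of the second kind, assign twelve addresses that begin with $(1,-1)$.
All these addresses should be distinct and different from~$\one$.
For an address with $a_1 = 1$, define
\[
  g_a(y,z) = g_{-a}(y,z) =
  \begin{cases}
    g(y,z) & \text{if $a$ is assigned to the test $g$}, \\
    y_1 + \dots + y_r - r z_0 & \text{if $a = \one$}, \\
    0 & \text{otherwise}.
  \end{cases}
\]
In the third case we call $a$ and $-a$ \emph{ordinary}.
Fix a perfect square~$m$ so large that the assignment is possible,
that fewer than $2^m/1296 - 12$ addresses fail to be ordinary, and that
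\begin{equation} \label{eq:m}
  2^{1-m} + \frac{2(s+2)}{\sqrt{m}} < \frac{1}{1296} \, .
\end{equation}

For $v = (x,y,z)$, let
\begin{align*}
  N(v) &= \max\Bigl( \norm{x}_\infty + \norm{y}_* \, , \ \max_{k \ge 3} \abs{x_k} + \norm{z}_\infty \Bigr), \\
  \Phi_a(v) &= \frac{\langle a, x \rangle}{m} + 2 \ell(a_1 z) + \kappa \, g_a(a_1 y, a_1 z).
\end{align*}
Each $\Phi_a$ is convex, $\Phi_a(0) < 1$, and $\Phi_{-a}(-v) = \Phi_a(v)$.
So the conditions $N(v) \le \rho_0$ and $\max_a \Phi_a(v) \le 1$ define a symmetric rational polytope with the origin in its interior.
\emph{Our norm is the one whose ball of radius~$\rho_0$ is this polytope.}
It can be computed from the~$c_\alpha$. By definition,
\begin{equation} \label{eq:outside}
  \norm{v} \ge \rho_0 \quad\text{if and only if}\quad N(v) \ge \rho_0 \ \text{ or } \ \max_a \Phi_a(v) \ge 1 .
\end{equation}
Each affine piece of $\Phi_a$ differs from $\langle a, x\rangle / m$ by an affine function with coefficients $O(\kappa)$. Therefore
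\begin{equation} \label{eq:norm}
  \norm{v} = \max\Bigl( N(v), \ (1 - \eta) \norm{x}_1 + O\bigl(\kappa N(v)\bigr) \Bigr).
\end{equation}
In particular, $\norm{x}_1 \le (1 + o(1)) \norm{v}$.

Let $\rho = \rho_0 / \sqrt{m}$ and $p = 1 - 2^{1-m}$.
A \emph{counterexample} is a list of nonzero vectors $v_j = (x^j, y^j, z^j)$ whose signed sum $S = \sum a_j v_j$ satisfies
\[
  \sum_j \norm{v_j}^2 \le m \qquad\text{and}\qquad \Pr[\norm{S} \ge \rho_0] > p .
\]
By scaling, $M(\rho) > p$ exactly when a counterexample exists.

Here is the idea.
A counterexample must contain $m$ large vectors, and their signs select an address.
The addresses other than $\pm\one$ contribute at most~$p$, and they contribute fully only if the tests are passed.
To gain anything at $\pm\one$, the remaining vectors must add up to a vector of a definite length.
The tests force them to leave a gap around the origin as well.
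By Lemma~\ref{lemma:equal}, they can afford to do both only if they consist of groups of equal terms.

\subsection{From a solution to a counterexample}

Let $b_1, \dots, b_m$ be the standard basis of~$\R^m$.

\begin{lemma} \label{lemma:complete}
If $\eta$ is small enough and \eqref{eq:dioph} has a solution in odd positive integers, then a counterexample exists.
\end{lemma}

\begin{proof}
Let $n_1, \dots, n_r$ be a solution. Define $\theta \in \R^I$ by
\[
  \theta_0 = \frac{2\beta}{1 + (\beta^2/m) \sum_i 1/n_i} \, ,
  \qquad
  \theta_\alpha = \theta_0 \, n_1^{-\alpha_1} \cdots n_r^{-\alpha_r} .
\]
Then $z = \theta$ satisfies~\eqref{eq:S1}.
Write $\ell = \ell(\theta)$ and $h = 1 - \ell$.
The first $m$ vectors are
\[
  v_1 = (h b_1 - m \ell b_2, \, 0, \, \theta/2), \quad
  v_2 = (h b_2, \, 0, \, \theta/2), \quad
  v_k = (h b_k, \, 0, \, 0) \ \text{ for } 3 \le k \le m.
\]
For each~$i$, add $n_i$ copies of the vector that has $y_{i,\alpha} = \theta_\alpha$ whenever $\alpha_i \ge 1$, and zeros elsewhere.

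Since $\theta$ and $\ell$ are $O(\beta)$, formula~\eqref{eq:norm} shows that the first $m$ vectors have norm~$h$.
It also shows that the vectors of the $i$th group have norm~$\theta_{e_i}$.
The sum of the squared norms is
\[
  m h^2 + \theta_0 \sum_i \theta_{e_i} = m (1 - \ell)^2 + m \ell (2 - \ell) = m .
\]

Write $S = (x,y,z)$ and $a = (a_1, \dots, a_m)$.
We have $\langle a, x \rangle / m = h - \ell a_1 a_2$ and $a_1 z = (1 + a_1 a_2) \theta / 2$. Hence
\[
  \Phi_a(S) = 1 + \kappa \, g_a(a_1 y, a_1 z).
\]
If $a_1 \ne a_2$, then $z = 0$, and the tests of the second kind vanish.
If $a_1 = a_2$, then $a_1 z = \theta$.
Also $a_1 y_{i,\alpha} = k_i \theta_\alpha$, where $k_i$ is an odd integer with $\abs{k_i} \le n_i$.
So \eqref{eq:S2} and \eqref{eq:S3} hold at $(a_1 y, \theta)$, and the tests of the first kind are nonnegative.
By~\eqref{eq:outside}, we have $\norm{S} \ge \rho_0$ whenever $a \ne \pm\one$, which is an event of probability~$p$.
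When all the signs are $+1$, we have $g_\one(y,z) = 0$, so $\norm{S} \ge \rho_0$ in that case too.
\end{proof}

\subsection{From a counterexample to a solution}

Fix a counterexample. Our first task is to locate its large vectors.

\begin{lemma} \label{lemma:large}
After reordering the vectors and changing their signs, we have $x^k = b_k + o(1)$ for $1 \le k \le m$.
\end{lemma}

\begin{proof}
Let $\xi = \sum a_j x^j$. By~\eqref{eq:norm},
\begin{equation} \label{eq:second}
  \E \norm{\xi}_2^2 = \sum_j \norm{x^j}_2^2 \le \sum_j \norm{x^j}_1^2 \le m + o(1).
\end{equation}
Each of the other $s$ coordinates of $S$ has second moment at most~$m$.
Thus $\E N(S) \le (s+2) \sqrt{m}$.
By Markov's inequality and~\eqref{eq:m}, the event $N(S) < \rho_0 \le \norm{S}$ has probability greater than $1 - 1/1296$.
On this event, \eqref{eq:norm} gives $\norm{\xi}_1 \ge m - o(1)$, and so $\norm{\xi}_2^2 \ge m - o(1)$.

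Apply Lemma~\ref{lemma:quadratic} to $\norm{\xi}_2^2$.
We find that $\Var \norm{\xi}_2^2 = o(1)$, and that both inequalities in~\eqref{eq:second} are equalities up to~$o(1)$.
In particular,
\[
  \gamma = \sum_j \sum_{k \ne l} \abs{x^j_k x^j_l} = o(1).
\]
The covariance of $\xi_k^2$ and $\xi_l^2$ is $2 (\sum_j x^j_k x^j_l)^2 - 2 \sum_j (x^j_k x^j_l)^2$.
Summed over $k \ne l$, it is at least $-2\gamma^2$.
Hence $\Var \xi_k^2 = o(1)$ for every~$k$.

Let $u_k$ be the standard deviation of~$\xi_k$.
With probability $1 - o(1)$, we have $\abs{\xi_k} = u_k + o(1)$ for all~$k$.
It follows that $\sum u_k \ge m - o(1)$.
Since $\sum u_k^2 \le m + o(1)$, every $u_k$ is $1 + o(1)$. Finally,
\[
  \Var \xi_k^2 = 2 u_k^4 - 2 \sum_j (x^j_k)^4 \ge 2 u_k^2 \Bigl( u_k^2 - \max_j \, (x^j_k)^2 \Bigr).
\]
So for each $k$ there is a $j$ with $\abs{x^j_k} = 1 + o(1)$.
Because $\gamma = o(1)$, this $x^j$ is $\pm b_k + o(1)$.
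\end{proof}

Call $v_1, \dots, v_m$ \emph{large} and the other vectors \emph{small}. Define
\[
  h = \frac1m \sum_{k=1}^m x^k_k, \qquad
  W = \sum_{k=1}^m \bigl( \norm{v_k} - x^k_k \bigr), \qquad
  T = \sum_{j > m} \norm{v_j}^2 .
\]
Since the norm is at least~$N$, we have
\begin{equation} \label{eq:waste}
  \sum_{k=1}^m \norm{y^k}_* \le W \qquad\text{and}\qquad \sum_{k=3}^m \norm{z^k}_\infty \le W .
\end{equation}
The squared norms of the large vectors add up to at least $(mh + W)^2/m \ge mh^2 + W$. Therefore
\begin{equation} \label{eq:budget}
  T + W \le m (1 - h^2).
\end{equation}
In particular $h \le 1$, and both $T$ and $W$ are~$o(1)$. Next define
\[
  \theta = 2 z^1, \qquad \sigma = h + \ell(\theta) - 1, \qquad \Delta = \frac{\sigma + W}{\kappa} \, .
\]
We will see that $\Delta$ bounds the error with which the tests are passed.

A \emph{pattern} is a choice of signs for the small vectors.
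Write $R = (X, Y, Z)$ for their signed sum.
A pattern and an address $a = (a_1, \dots, a_m)$ together determine~$S$.
For a given pattern, let $V$ be the number of addresses $a \ne \pm\one$ with $\norm{S} < \rho_0$.
Call the pattern \emph{good} if $V < 12$ and $\norm{R} \le 1$.
Call it \emph{winning} if $\norm{S} \ge \rho_0$ for $a = \one$ or for $a = -\one$.

\begin{lemma} \label{lemma:good}
If $\eta$ is small enough, then the following statements hold for every good pattern.
\begin{enumerate}
\item[(a)] We have $\sigma \ge 0$, $\Delta = O(\eta^3)$, $\theta = O(\eta^3)$, and $\norm{R} \le \frac12$.
\item[(b)] The pair $(Y, \theta)$ satisfies \eqref{eq:S1}--\eqref{eq:S3} up to an error of $O(\Delta)$.
\item[(c)] If the pattern is winning, then either $Y_i \ge \theta_0 - O(\Delta)$ for all~$i$,
or $-Y_i \ge \theta_0 - O(\Delta)$ for all~$i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a good pattern, and let $S = (x,y,z)$ be the sum at the address~$a$.
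By Lemma~\ref{lemma:large} and~\eqref{eq:waste}, we have $x = a + X + o(1)$ and $N(S) < 6 < \rho_0$.
Since $\norm{X}_1 \le 1 + o(1)$, every address $a' \ne a$ satisfies
\[
  \Phi_{a'}(S) \le \frac{m - 2 + \norm{X}_1}{m} + o(1) < 1 .
\]
So by~\eqref{eq:outside}, the condition $\norm{S} \ge \rho_0$ is equivalent to
\begin{equation} \label{eq:local}
  q(a) + \kappa \, g_a(a_1 y, a_1 z) \ge 0,
  \qquad\text{where } q(a) = \frac{\langle a, x \rangle}{m} + 2 \ell(a_1 z) - 1 .
\end{equation}

Because $x$ and $z$ are affine in~$a$, the function~$q$ is a polynomial of degree at most~$2$.
Its mean is~$\sigma$.
It is nonnegative at all but at most eleven of the ordinary addresses.
By Lemma~\ref{lemma:quadratic}, we have $\sigma \ge 0$ and $\sqrt{\Var q} \le 36 \sigma$.
Hence all the values of~$q$, and all its coefficients as a multilinear polynomial, are $O(\sigma)$.

Since $\theta = O(1)$, we have $\ell(\theta) = O(\beta)$.
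From $h \le 1$ and $\sigma \ge 0$, we see that both $\sigma$ and $1 - h$ are $O(\beta)$.
By~\eqref{eq:budget}, so is~$W$. Thus $\Delta = O(\eta^3)$.

By~\eqref{eq:waste},
\[
  a_1 y = a_1 Y + O(W), \qquad a_1 z = z^1 + a_1 a_2 z^2 + a_1 Z + O(W).
\]
For every test~$g$, inequality~\eqref{eq:local} holds at one of its twelve addresses,
and also at the negative of one of them.
At both of these places, $g(a_1 y, a_1 z) \ge -O(\Delta)$.
For the tests of the second kind, this says that $z^1 - z^2 + Z$ and $z^1 - z^2 - Z$ are $O(\Delta)$.
Hence $Z = O(\Delta)$, and $a_1 z = \theta + O(\Delta)$ whenever $a_1 = a_2$.
The tests of the first kind now give~(b).

If the pattern is winning, then \eqref{eq:local} holds at $\one$ or at~$-\one$.
At that address $a_1 (Y_1 + \dots + Y_r) \ge r \theta_0 - O(\Delta)$.
By~(b), each $\abs{Y_i}$ is at most $\theta_0 + O(\Delta)$, and (c) follows.

By~(b), both $\theta$ and $Y$ are $O(\beta + \Delta) = O(\eta^3)$.
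The coefficient of $a_k$ in~$q$ is $X_k/m$, with an extra term $2\ell(Z)$ when $k = 1$.
So $X = O(\Delta)$.
Therefore $\norm{R} = O(\eta^3)$, which completes~(a).
\end{proof}

Next we show that the error $\Delta$ costs more than it can gain, so that it must vanish.

\begin{lemma} \label{lemma:sound}
If $\eta$ is small enough and a counterexample exists, then \eqref{eq:dioph} has a solution in odd positive integers.
\end{lemma}

\begin{proof}
Let $\omega$ be the probability that a random pattern is winning. Then
\[
  p < \Pr[\norm{S} \ge \rho_0] \le 2^{-m} \bigl( 2^m - 2 - \E V + 2\omega \bigr).
\]
Thus $\E V < 2\omega$, and $\Pr[V \ge 12] < \omega/6$.
Since $T = o(1)$, we have $\Pr[\norm{R} > \frac12] \le \frac18$ for small~$\eta$.
By Kahane's inequality~\eqref{eq:kahane} and then Lemma~\ref{lemma:good}(a),
\[
  \Pr[\norm{R} > 1] \le \Pr[\tfrac12 < \norm{R} \le 1] \le \Pr[V \ge 12].
\]
Consequently
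\begin{equation} \label{eq:most}
  \Pr[\text{not good}] < \frac{\omega}{3}
  \qquad\text{and}\qquad
  \Pr[\text{good and winning}] > \frac{2\omega}{3} \, .
\end{equation}
In particular, good patterns exist.

By~\eqref{eq:most} and Lemma~\ref{lemma:good}, there is a constant $C = O(1)$ such that for each~$i$,
\begin{equation} \label{eq:gap}
  \Pr[\abs{Y_i} \ge \theta_0 - C\Delta] > 2 \Pr[\abs{Y_i} < \theta_{e_i} - C\Delta].
\end{equation}
The numbers $\theta_0$ and $\theta_{e_i}$ lie between $-O(\Delta)$ and $O(\eta^3)$.
So Lemma~\ref{lemma:equal} gives
\begin{equation} \label{eq:lower}
  \Var Y_i \ge \max(\theta_0 - C\Delta, 0) \max(\theta_{e_i} - C\Delta, 0) = \theta_0 \theta_{e_i} + O(\eta^3 \Delta).
\end{equation}
Write $\ell = \ell(\theta)$.
The first equation of~\eqref{eq:S1} holds up to $O(\Delta)$,
so $\theta_0 \sum_i \theta_{e_i} = m \ell (2 - \ell) + O(\eta^3 \Delta)$.
Every vector satisfies
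\begin{equation} \label{eq:each}
  \norm{v}^2 \ge \norm{y}_*^2 \ge y_1^2 + \dots + y_r^2 .
\end{equation}
Summing over the small vectors, we obtain
\[
  T \ge \sum_i \Var Y_i \ge m \ell (2 - \ell) - O(\eta^3 \Delta).
\]
On the other hand, $h^2 = (1 - \ell + \sigma)^2 \ge (1 - \ell)^2 + \sigma$. By~\eqref{eq:budget},
\[
  T \le m \ell (2 - \ell) - \sigma - W = m \ell (2 - \ell) - \eta^2 \Delta .
\]
For small~$\eta$, these two bounds force $\Delta = 0$.
They then force equality in~\eqref{eq:lower} for every~$i$, and in~\eqref{eq:each} for every small vector.

Now $\theta$ satisfies~\eqref{eq:S1} exactly, so $\theta_0 > 0$.
Since $\abs{Y_i}$ can reach~$\theta_0$ and $\Var Y_i = \theta_0 \theta_{e_i}$, we have $0 < \theta_{e_i} \le \theta_0$.
By~\eqref{eq:gap} and the equality case of Lemma~\ref{lemma:equal}, the number
\[
  n_i = \theta_0 / \theta_{e_i}
\]
is a positive integer.
Exactly $n_i$ small vectors have $y_i \ne 0$, and after changes of sign they have $y_i = \theta_{e_i}$.
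Call them the $i$th group.
By equality in~\eqref{eq:each}, every small vector belongs to exactly one group.
Moreover, a vector of the $i$th group has $\abs{y_{i,\alpha}} \le \theta_{e_i}$ for all~$\alpha$,
and the other small vectors have $y_{i,\alpha} = 0$.

By Lemma~\ref{lemma:good}(c), at most two patterns are both good and winning.
By~\eqref{eq:most}, the number of patterns that are not good is then less than one.
So \eqref{eq:S2} and \eqref{eq:S3} hold at $(Y, \theta)$ for \emph{every} pattern.
In particular $Y_i$ is never zero, so $n_i$ is odd.

Fix $i$, $\alpha$, and a sign in~\eqref{eq:S3}.
Let $t_1 \le \dots \le t_{n_i}$ be the values of $2 y_i \pm y_{i,\alpha}$ on the $i$th group.
They lie between $\theta_{e_i}$ and $3\theta_{e_i}$. Hence the signed sum
\[
  t_1 + (t_2 - t_3) + \dots + (t_{n_i - 1} - t_{n_i})
\]
lies between $-t_1$ and~$t_1$.
Apply the lower bound in~\eqref{eq:S3} to this signed sum, and the upper bound to $t_1 + \dots + t_{n_i}$. We get
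\[
  n_i (2 \theta_{e_i} \pm \theta_\alpha) \le n_i t_1 \le t_1 + \dots + t_{n_i} \le 2 \theta_0 \pm \theta_{\alpha - e_i} .
\]
This holds for both signs, and $n_i \theta_{e_i} = \theta_0$.
Therefore $n_i \theta_\alpha = \theta_{\alpha - e_i}$.
By induction, $\theta_\alpha = \theta_0 \, n_1^{-\alpha_1} \cdots n_r^{-\alpha_r}$ for all $\alpha \in I$.
The last equation of~\eqref{eq:S1} now says that $n_1, \dots, n_r$ solve~\eqref{eq:dioph}.
\end{proof}

It remains to put the two directions together.

\begin{proof}[Proof of Main Theorem]
Fix a rational $\eta$ that is small enough for Lemmas \ref{lemma:complete} and~\ref{lemma:sound}.
Then $d$, $\rho$, and~$p$ are fixed, and the norm can be computed from the~$c_\alpha$.
By the two lemmas, $M(\rho) \le p$ holds exactly when \eqref{eq:dioph} has no solution in odd positive integers.
By Theorem~\ref{thm:H10}, no algorithm can decide this.
\end{proof}

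\section{Proof of approximability}

Let $M_n(\rho)$ be the maximum of $\Pr[\norm{S} \ge \rho]$ over lists of $n$ vectors with $\sum \norm{v_j}^2 \le 1$.
For fixed $n$ and~$k$, the statement $M_n(\rho) \ge k/2^n$ is a first-order statement about real numbers.
So $M_n(\rho)$ can be computed by Tarski's decision method~\cite{Tarski}.
We will show that $M_n(\rho)$ approaches $M(\rho)$ at a computable rate.
The argument is the critical-index method of Servedio~\cite{Servedio}.
It was applied to Tomaszewski's problem in~\cite{DDS}, and to several linear forms at once in~\cite{GOWZ}.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let the norm on $\R^d$ be $\max_{i \le J} \abs{f_i}$, and let $0 < \tau < 1$.
Choose positive integers $u$ and $w$ with $2^{-u} \le \tau$ and $(1 - \tau^2)^{w/2} \le \tau^2/3$.

Given a list of vectors, we build a set~$H$ of indices, starting from the empty set.
At each stage let $s_i = (\sum_{j \notin H} f_i(v_j)^2)^{1/2}$.
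Suppose that some form~$f_i$ has been charged fewer than $uw$ times, and that $\abs{f_i(v_j)} > \tau s_i$ for some $j \notin H$.
Then add $j$ to~$H$ and charge~$f_i$.
When the process stops, $\abs{H} \le Juw$.
Let $S_H$ be the signed sum over~$H$.

We now replace the vectors outside~$H$.
By Carath\'eodory's theorem for cones, there are numbers $\lambda_j \ge 0$, at most $d^2 + 1$ of them nonzero, such that
\[
  \sum_{j \notin H} \bigl( v_j \otimes v_j, \, \norm{v_j}^2 \bigr)
   = \sum_{j \notin H} \lambda_j \bigl( v_j \otimes v_j, \, \norm{v_j}^2 \bigr).
\]
Let $K = \lceil \tau^{-2} \rceil$.
The new list consists of the vectors in~$H$, together with $K$ copies of $\sqrt{\lambda_j/K} \, v_j$ for each nonzero~$\lambda_j$.
It has the same sum of squared norms as the old list, and its part outside~$H$ has the same covariance.
We will compare the probabilities of $\norm{S} < \rho$ for the two lists.

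First consider a form $f_i$ that was charged $uw$ times.
Each charge multiplies $s_i^2$ by at most $1 - \tau^2$.
Look at the values $\abs{f_i(v_j)}$ at the charges numbered $1$, $w + 1$, \dots, $(u-1)w + 1$.
Each is at most a third of the one before, and the last exceeds $3 s_i/\tau$ for the final value of~$s_i$.
So their $2^u$ signed sums are more than $3 s_i/\tau$ apart.
It follows that $\abs{f_i(S_H)}$ lies within $s_i/\tau$ of~$\rho$ with probability at most~$2\tau$.
By Chebyshev's inequality, for either list the events $\abs{f_i(S)} < \rho$ and $\abs{f_i(S_H)} < \rho$
differ with probability at most~$3\tau$.
For a form with $s_i = 0$, these events are the same.

For each remaining form, every vector outside~$H$ in either list satisfies $\abs{f_i(v)} \le \tau s_i$.
Condition on~$S_H$.
The inequalities $\abs{f_i(S)} < \rho$ for these forms say that the vector with coordinates $f_i(S - S_H)/s_i$ lies in a certain box.
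Bound the indicator of the box from above and below by products of smooth cutoffs of width~$t$,
and replace the signs by standard Gaussians one at a time.
By Taylor's theorem, the replacements cost $O(J^3 \tau / t^3)$ in total.
The smoothing costs $O(Jt)$, because each Gaussian coordinate has variance~$1$.
Here the implied constants are absolute.
The resulting Gaussian vector has the same distribution for the two lists.

Taking $t = \tau^{1/4}$, we conclude that
\[
  M_n(\rho) \le M(\rho) \le M_n(\rho) + O(J^3 \tau^{1/4})
  \qquad\text{for } n = Juw + (d^2 + 1) K .
\]
So it suffices to choose $\tau$ in terms of $J$ and~$\epsilon$, and to compute $M_n(\rho)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A computable bound in~(a) would let us decide $M(\rho) \le p$ by computing a single $M_n(\rho)$.
For~(b), note that every false instance is refuted in ZFC by the computation of some $M_n(\rho)$.
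By consistency, a false instance has no proof.
If every true instance had a proof, then we could decide the problem by searching for a proof and for a counterexample in parallel.
The weaker inequalities are proved by running the algorithm of Theorem~\ref{thm:approx}.
\end{proof}

\section{Proof for real numbers}

When products are allowed, we can obtain integers directly, as ratios of probabilities.
This is similar to the argument of Ioannidis and Ramakrishnan~\cite{IR} for homomorphism counts.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $r$ and $D$ be as in Theorem~\ref{thm:H10}.
Given an integer polynomial~$P$ in $r$ variables of degree at most~$D$,
let $\tilde P(q_0, \dots, q_r) = q_0^D P(q_1/q_0, \dots, q_r/q_0)$.
For $1 \le i \le r$, put $t_i = 2^{-i-2}$, and let
\[
  q_0 = \Pr[S = 1], \qquad q_i = \Pr[S = 1 - 2t_i].
\]
We claim that the inequality
\begin{equation} \label{eq:poly}
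  q_0^{2D} \le 5 \Pr[S > 1] + \tilde P(q_0, \dots, q_r)^2
\end{equation}
fails for some~$S$ exactly when $P$ has a zero in nonnegative integers.

Suppose that \eqref{eq:poly} fails.
Then $q_0 > 0$ and $\Pr[S > 1] < q_0^2/5$.
We may assume that $v_1, \dots, v_n$ are positive.
Let $k$ be the number of sign vectors with $S = 1$.
If $k \ge 2$, split them into sets $A$ and~$B$ with $\abs{A} \abs{B} \ge k^2/5$.
The coordinatewise maximum of an element of~$A$ and an element of~$B$ has $S > 1$.
Daykin's inequality~\cite{Daykin} states that $\abs{A} \abs{B} \le \abs{A \vee B} \abs{A \wedge B}$,
where $A \vee B$ and $A \wedge B$ are the sets of coordinatewise maxima and minima.
It gives $\Pr[S > 1] \ge q_0^2/5$, a contradiction.
So $k = 1$, and the ratios $q_i/q_0$ are nonnegative integers.
At these integers $\abs{P} < 1$, and therefore $P = 0$.

Conversely, suppose that $P(k_1, \dots, k_r) = 0$ for some nonnegative integers~$k_i$.
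Choose distinct numbers $\tau_1, \dots, \tau_r$ in $[\tau, 2\tau)$, where $\tau > 0$ is small.
For each~$i$, take one weight $t_i - \tau_i$ and $k_i$ weights~$\tau_i$.
Take one more weight, larger than~$\frac12$, to make the total equal to~$1$.
Then $\sum v_j^2 \le 1$, $\Pr[S > 1] = 0$, and $q_0 = 2^{-n}$.
A set of weights has sum~$t_i$ exactly when it consists of $t_i - \tau_i$ and one copy of~$\tau_i$.
Hence $q_i = k_i q_0$, and the right side of~\eqref{eq:poly} is zero.
\end{proof}

\end{document}
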